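# Tight Size Bounds for Multicut Gaps with an Undirected Core

Claude

*Autonomous unpublished manuscript*

#### Abstract

Saks, Samorodnitsky, and Zosin showed that the minimum multicut of a directed $k$-commodity network can be almost $k$ times its maximum flow. Their networks consist of terminals attached to an undirected, vertex-capacitated core. Cheriyan, Karloff, and Rabani proved that every network of this form with ratio at least $k/2$ has $2^{\Omega(k)}$ vertices. We raise this lower bound to $k^{\Omega(k)}$, which is optimal up to the constant in the exponent. More generally, for cores with $n$ vertices and $\ln n/\ln\ln n\le k\le \ln n$, we prove that the worst ratio is $\Theta(\sqrt{k\ln n/\ln\ln n})$. We also construct cores that attain the upper bound $O(\log n)$ of Cheriyan et al. with only $(\ln n)^{1+\epsilon}$ commodities, for any fixed $\epsilon>0$. The same methods show that the worst padding parameter of an $n$-point Euclidean set is $\Theta(\ln n/\sqrt{\ln\ln n})$.

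## 1 Introduction

Let $H=(V,E)$ be an undirected graph with positive vertex capacities $c(v)$, and let $(S_1,T_1),\dots,(S_k,T_k)$ be pairs of disjoint subsets of $V$. Turn each edge into two opposite arcs. For each $i$, add a source $s_i$ with arcs to $S_i$ and a sink $t_i$ with arcs from $T_i$. Sources and sinks have infinite capacity. We call the resulting directed network $G$ a *core network*, and $H$ its *core*. A *multicut* is a set of core vertices that meets every $s_i\to t_i$ path, for every $i$. Write $C(G)$ for the least capacity of a multicut and $F(G)$ for the greatest value of a multicommodity flow. The *ratio* of $G$ is $C(G)/F(G)$.

The ratio is at most $k$, since the commodities can be cut one at a time. Saks, Samorodnitsky, and Zosin [20] showed that core networks come arbitrarily close to this bound. Their core is a $k$-dimensional grid with diagonals, and with $k^k$ vertices its ratio already exceeds $k/2$. To explain why the example is so large, Cheriyan, Karloff, and Rabani [7, Theorem 10 and Corollary 11] proved that an $n$-vertex core has ratio $O(\log n)$. Hence ratio $k/2$ requires $2^{\Omega(k)}$ vertices.

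We determine how far these two results of [7] can be improved. The size bound can be strengthened until it matches the example.

**Theorem 1** *There is a constant $\kappa>0$ such that, for all sufficiently large $k$, every $k$-commodity core network with ratio at least $k/2$ has at least $k^{\kappa k}$ core vertices.*

Let $R(k,n)$ be the supremum of the ratios of core networks with at most $k$ commodities and at most $n$ core vertices. Throughout, $n\ge16$. Theorem 1 comes from the following bound.

**Theorem 2** *There is a constant $\gamma$ such that $R(k,n)\le\gamma\sqrt{k\ln n/\ln\ln n}$ for all $k$ and $n$.*

A new family of examples shows that the factor $\ln\ln n$ is the right one.

**Theorem 3** *If $k\le\ln n$, then $R(k,n)=\Omega\big(\min\{k,\sqrt{k\ln n/\ln\ln n}\}\big)$. If $k\ge\ln n$, then*
$$R(k,n)=\Omega\left(\ln n\cdot\min\left\{1,\sqrt{\frac{\ln(2k/\ln n)}{\ln\ln n}}\right\}\right).$$

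Together with the upper bounds $k$ and $O(\log n)$, these theorems give three tight regimes. The first was known from [20].

| Number of commodities | $R(k,n)$ |
|---|---|
| $k\le \ln n/\ln\ln n$ | $\Theta(k)$ |
| $\ln n/\ln\ln n\le k\le\ln n$ | $\Theta(\sqrt{k\ln n/\ln\ln n})$ |
| $k\ge(\ln n)^{1+\epsilon}$, with $\epsilon>0$ fixed | $\Theta(\ln n)$ |

For $k$ about $\ln n$, the results of [7, 20] placed $R(k,n)$ between the orders $\ln n/\ln\ln n$ and $\ln n$. The answer is their geometric mean.

Our methods also have a geometric consequence. For a finite metric space $Q$, let $\mathrm{pad}(Q)$ be the infimum of the numbers $\rho$ with the following property. For every $\Delta>0$ there is a random partition of $Q$ into parts of diameter at most $\Delta$, in which each ball of radius $\Delta/\rho$ lies in a single part with probability at least $1/2$.

**Theorem 4** *The supremum of $\mathrm{pad}(Q)$ over sets $Q$ of at most $n$ points in a Euclidean space of any dimension is $\Theta(\ln n/\sqrt{\ln\ln n})$.*

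The main step in the upper bounds is Lemma 5. A set of $N$ points with diameter $a$ can have Gaussian width of order $a\sqrt{\ln N}$. We show that a small random displacement of the points lowers the expected width of every subset of small diameter $a$ to $O(a\sqrt{\ln N/\ln\ln N})$. The examples are products of subdivided hypercubes.

We close the introduction with the related work and the ideas we take from it.

For arbitrary directed networks, the first nontrivial bounds on the ratio are those of [7]. They were improved by Gupta [11], by Agarwal, Alon, and Charikar [1], and most recently to $n^{1/3+o(1)}$ by Bodwin and Samborska [4]. Chuzhoy and Khanna [8] proved a lower bound of $\tilde\Omega(n^{1/7})$. For core networks these upper bounds are weaker than $O(\log n)$. Expanders give ratio $\Omega(\log n)$ [10], but with polynomially many commodities. Our product construction generalizes that of [20], whose minimum multicut was found exactly by Blasiak [3].

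With capacities on edges, a random partition only has to keep close *pairs* together. That problem is well understood. The loss is $O(\sqrt{\log n})$ for Euclidean sets, by Charikar et al. [6] and dimension reduction, and $\Theta(\sqrt k)$ for $\ell_\infty^k$, by Naor [18]. With capacities on vertices, whole neighborhoods must stay together. For that problem Bartal's bound of $O(\log n)$ holds in every metric space [2]. We know of no earlier $o(\log n)$ bound for all Euclidean sets.

Our rounding uses correlated sampling in the form given by Kleinberg and Tardos [14], applied to shifts of a smooth density as in [12]. Repeated Euclidean partitioning is used for $\ell_p$ in [16, 19]. The displacement in Lemma 5 is an entropy-regularized proximal map [17], and its analysis telescopes growth rates over scales, as in [9, 15].

## 2 Preliminaries

By linear programming duality, $F(G)$ is the minimum of $\sum_v c(v)x(v)$ over lengths $x:V\to\mathbb R_{\ge0}$ such that every $S_i$–$T_i$ path in $H$, endpoints included, has length at least $1$. Ratios are taken only when $F(G)>0$. The quantities $C$ and $F$ are called $NC$ and $NF$ in [7].

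We put $D(N)=\ln N/\ln\ln N$. The norm $\|\cdot\|$ is Euclidean, and $g$ denotes a standard Gaussian vector. The *Gaussian width* of a finite set $B$ is $w(B)=\mathbb E\max_{z\in B}\langle g,z\rangle$. It is nonnegative and invariant under translation. The entropy of a distribution $\pi$ is $\mathrm{Ent}(\pi)=-\sum_q\pi_q\ln\pi_q$.

We use four standard facts. See [5] for the first three and the reverse Chernoff bound of [13] for the last.

- **(F1)** For $\lambda>0$, $\max_\pi\{\sum_q\pi_qa_q+\lambda\,\mathrm{Ent}(\pi)\}=\lambda\ln\sum_q e^{a_q/\lambda}$.
- **(F2)** For a unit vector $z$ and $r\ge0$, $\Pr[\langle g,z\rangle\ge r]\le e^{-r^2/2}$. If $h$ is $\rho$-Lipschitz, then $\mathbb E e^{h(g)}\le e^{\mathbb Eh(g)+\rho^2/2}$.
- **(F3)** A set $U$ of hypercube vertices spans at most $\frac12|U|\lg|U|$ edges. In dimension $b$, a Hamming ball of radius $\eta b\le b/2$ has at most $2^{H_2(\eta)b}$ points, where $H_2$ is the binary entropy function.
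- **(F4)** If $\sqrt{6r}\le s\le r/2$, a sum of $r$ independent uniform signs is at least $s$ with probability at least $e^{-5s^2/r}$.

## 3 Rounding and the size bound

In Sections 3.1 and 3.2, $Q\subset\mathbb R^k$ has at most $N$ points and $D=D(N)$. We assume $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant.

### 3.1 Small sets can be made thin

**Lemma 5** *There is a random map $\psi:Q\to\mathbb R^k$ such that:*

*(a) $\|\psi(p)-p\|\le1$ for all $p\in Q$;*

*(b) $\|\psi(p)-\psi(p')\|\le2\|p-p'\|$ for all $p,p'\in Q$;*

*(c) every $A\subseteq Q$ of diameter $a\le1/\sqrt D$ satisfies $\mathbb E\,w(\psi(A))\le20a\sqrt D$.*

**Proof.** Let $L=\ln N$ and $J=\lceil\frac12\log_4L\rceil$. Choose $\lambda$ uniformly from $\{4^{-j}/L:1\le j\le J\}$. Then choose $t$ uniformly from $[0,\lambda/2]$, and put $\xi=\sqrt t\,g$. Since $N\ge N_0$,
$$\frac LJ\le3D\qquad\text{and}\qquad \frac1{D^2}\le\frac1{8L^{3/2}}\le\frac\lambda2. \tag{1}$$

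For a distribution $\pi$ on $Q$ with mean $\bar\pi=\sum_q\pi_qq$, define
$$\Phi_p(\xi,\pi)=\langle\xi,\bar\pi-p\rangle-\|\bar\pi-p\|^2-\sum_q\pi_q\|q-p\|^2+\lambda\,\mathrm{Ent}(\pi).$$
This is strictly concave in $\pi$. Let $\pi^p$ be its maximizer, and let $\psi(p)$ be the mean of $\pi^p$.

*Stability.* The function $\Phi_p(\xi,\pi)+\|\bar\pi\|^2$ is still concave in $\pi$. Moving slightly from $\pi^p$ toward any $\pi$ therefore shows that
$$\Phi_p(\xi,\pi^p)-\Phi_p(\xi,\pi)\ge\|\psi(p)-\bar\pi\|^2. \tag{2}$$
Take $p,p'\in Q$, and put
$$z=p'-p,\qquad \zeta=\psi(p')-\psi(p),\qquad \theta=\Phi_p(\xi,\pi^p)-\Phi_p(\xi,\pi^{p'}).$$
Expanding the squares shows that $\Phi_{p'}(\xi,\pi)-\Phi_p(\xi,\pi)$ is $4\langle z,\bar\pi\rangle$ plus a term independent of $\pi$. Thus (2), applied at $p$ and at $p'$, gives
$$\|\zeta\|^2\le\theta\le4\langle z,\zeta\rangle-\|\zeta\|^2.$$
It follows that $\|\zeta\|\le2\|z\|$, which is (b), and that $\theta\le4\|z\|^2$.

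*Width.* Fix $A$ as in (c), with $a>0$, and fix $p\in A$. Let $U(\xi)=\max_\pi\Phi_p(\xi,\pi)$. For every $p'\in A$ and every vector $\eta$, the bound on $\theta$ gives
$$U(\xi+\eta)\ge\Phi_p(\xi+\eta,\pi^{p'})\ge U(\xi)-4a^2+\langle\eta,\psi(p')-p\rangle.$$
Take $\eta=\tau g'$, where $\tau=a/\sqrt D$ and $g'$ is an independent standard Gaussian vector. Maximize over $p'$ and average over $g$ and $g'$. With $\bar U(t)=\mathbb E\,U(\sqrt t\,g)$, we obtain
$$\tau\,\mathbb E_g\,w(\psi(A))\le\bar U(t+\tau^2)-\bar U(t)+4a^2. \tag{3}$$
The function $U$ is convex, so $\bar U$ is nondecreasing. Also $\tau^2\le\lambda/2$ by (1). Hence
$$\mathbb E_t[\bar U(t+\tau^2)-\bar U(t)]=\frac2\lambda\left(\int_{\lambda/2}^{\lambda/2+\tau^2}\bar U-\int_0^{\tau^2}\bar U\right)\le\frac{2\tau^2}\lambda\big(\bar U(\lambda)-\bar U(0)\big). \tag{4}$$

Let $Z(s)=\sum_{q\in Q}e^{-\|q-p\|^2/s}$, so that $1\le Z(s)\le N$. Drop the term $-\|\bar\pi-p\|^2$ from $\Phi_p$, and apply (F1) and Jensen's inequality. This gives
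$$\bar U(\lambda)\le\lambda\ln\sum_q\mathbb E\exp\frac{\sqrt\lambda\langle g,q-p\rangle-\|q-p\|^2}\lambda=\lambda\ln Z(2\lambda).$$
In the other direction, $\|\bar\pi-p\|^2\le\sum_q\pi_q\|q-p\|^2$, so (F1) gives $\bar U(0)\ge\lambda\ln Z(\lambda/2)$.

Thus (4) is at most $2\tau^2\ln\big(Z(2\lambda)/Z(\lambda/2)\big)$. Over the $J$ choices of $\lambda$ these logarithms telescope, so their average is at most $L/J\le3D$. By (3),
$$\mathbb E\,w(\psi(A))\le6\tau D+4a^2/\tau=10a\sqrt D.$$

*Displacement.* By (F2), with probability at least $1-N^2e^{-3L}\ge1/2$ we have $\langle g,q-p\rangle\le\sqrt{6L}\,\|q-p\|$ for all $p,q\in Q$. Suppose this event occurs. The point mass at $p$ has $\Phi_p=0$, so $\Phi_p(\xi,\pi^p)\ge0$. Therefore
$$\|\psi(p)-p\|^2\le\sum_q\pi^p_q\big(\langle\xi,q-p\rangle-\|q-p\|^2\big)+\lambda L\le\frac{6tL}4+\lambda L\le1.$$
We condition on the event. Then (a) holds always, and the expected width at most doubles. ∎

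### 3.2 Correlated Gaussian samples

**Lemma 6** *For every $\sigma>0$ there is a random map $y:Q\to\mathbb R^k$ such that:*

*(a) $\Pr[\,|y_i(p)-p_i|>(r+1)\sigma\,]\le2e^{-r^2/2}$ for all $p$, $i$, and $r\ge0$;*

*(b) $\Pr[\,y\text{ is not constant on }A\,]\le44\sqrt D\,\mathrm{diam}(A)/\sigma$ for all $A\subseteq Q$;*

*(c) $\Pr[\,y(p)=y(q)\,]\le2e^{-r^2/8}$ whenever $r>0$ and $\|p-q\|\ge(r+2)\sigma$.*

**Proof.** By scaling, assume $\sigma=1$. Draw $\psi$ from Lemma 5, and let $\varphi_p$ be the density of $\psi(p)+g$. Draw an infinite sequence of independent uniform points $(z,s)$ from the region $0\le s\le\max_{p\in Q}\varphi_p(z)$, which has finite volume. Let $y(p)$ be the $z$ of the first point with $s\le\varphi_p(z)$.

Given $\psi$, the vector $y(p)$ has density $\varphi_p$. So (a) follows from Lemma 5(a) and (F2). In (c) we have $\|\psi(p)-\psi(q)\|\ge r$. If $y(p)=y(q)$, then one of these two Gaussian samples has moved at least $r/2$ in the direction of the other center. So (c) also follows from (F2).

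For (b), we may assume that $a=\mathrm{diam}(A)\le1/\sqrt D$. Fix $\psi$, and consider the first sampled point under $\max_{p\in A}\varphi_p$. If it is also under $\min_{p\in A}\varphi_p$, then $y$ is constant on $A$. This happens with probability $\int\min_{A}\varphi_p\big/\int\max_A\varphi_p$.

Translate $B=\psi(A)$ so that it contains the origin. Its points then have norm at most $2a$. By Jensen's inequality and (F2), respectively,
$$\int\min_A\varphi_p=\mathbb E\min_{z\in B}e^{\langle g,z\rangle-\|z\|^2/2}\ge e^{-w(B)-2a^2},\qquad\int\max_A\varphi_p\le\mathbb E\,e^{\max_{z\in B}\langle g,z\rangle}\le e^{w(B)+2a^2}.$$
So $y$ is nonconstant on $A$ with probability at most $2w(B)+4a^2$. By Lemma 5(c), the expectation of this quantity is at most $44a\sqrt D$. ∎

### 3.3 The proof of Theorem 2

We recall the statement.

**Theorem 2** *There is a constant $\gamma$ such that $R(k,n)\le\gamma\sqrt{k\ln n/\ln\ln n}$ for all $k$ and $n$.*

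**Proof.** Let $x$ be an optimal length function. Let $P$ consist of the edges of $H$ and two new points $v^-,v^+$ for each vertex $v$. Put $N=\max\{n^2,N_0\}$. Then $|P|\le N$, and $D=D(N)=O(D(n))$. Let $A_v\subseteq P$ consist of $v^-$, $v^+$, and the edges at $v$.

Let $\mathrm{dist}_i(v)$ be the least length of a path from $S_i$ to $v$, not counting $v$ itself. It is infinite if there is no such path. Define $f:P\to[0,1]^k$ by
$$f_i(v^-)=\min\{1,\mathrm{dist}_i(v)\},\qquad f_i(v^+)=\min\{1,\mathrm{dist}_i(v)+x(v)\},\qquad f_i(uv)=\min\{f_i(u^+),f_i(v^+)\}.$$
Then
$$f_i(v^-)=0\ \text{ for }v\in S_i,\qquad f_i(v^+)=1\ \text{ for }v\in T_i. \tag{5}$$

The algorithm will change $f$. For the current $f$, write
$$\delta_i(v)=\max_{A_v}f_i-\min_{A_v}f_i,\qquad a(v)=\Big(\sum_i\delta_i(v)^2\Big)^{1/2}.$$
The diameter of $f(A_v)$ is at most $a(v)$. Initially, all values of $f_i$ on $A_v$ lie between $f_i(v^-)$ and $f_i(v^+)$, so $a(v)\le\sqrt k\,x(v)$.

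The rounding procedure is as follows.

> Let $X=\emptyset$. While some $v\notin X$ has $a(v)>0$, repeat:
>
> 1. Apply Lemma 6 to $Q=f(P)$ with $\sigma=1/40$. Write $y(p)$ for $y(f(p))$.
> 2. Add to $X$ every $v$ such that $a(v)>1/8$ or $y$ is not constant on $A_v$.
> 3. For every $p$ and $i$, replace $f_i(p)$ by $\min\{1,4f_i(p)\}$ if $y_i(p)\ge1/2$, and by $\max\{0,4f_i(p)-3\}$ otherwise.
>
> Output $X$.

Condition on the state at the start of a round, and fix $v\notin X$. By Lemma 6(b), $v$ enters $X$ in this round with probability at most $1760\sqrt D\,a(v)$. This bound holds trivially if $a(v)>1/8$.

Suppose that $v$ survives the round. Then, for each $i$, Step 3 applies the same $4$-Lipschitz function to all values of $f_i$ on $A_v$. So the new value $\delta_i'(v)$ is at most $4\delta_i(v)$.

We claim that $\delta'_i(v)>0$ forces $|y_i(v^-)-f_i(v^-)|>1/8$, where $f$ denotes the old map. If $y_i(v^-)\ge1/2$, then some point of $A_v$ must have $f_i<1/4$. Since $\delta_i(v)\le1/8$, this gives $f_i(v^-)<3/8$. The case $y_i(v^-)<1/2$ is symmetric. By Lemma 6(a), the forced event has probability at most $2e^{-8}<1/64$.

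Let $a'(v)$ be the new value of $a(v)$ if $v$ survives, and $0$ otherwise. We have shown that $\mathbb E\,a'(v)^2\le\frac{16}{64}a(v)^2$, and hence $\mathbb E\,a'(v)\le a(v)/2$. Summing over all rounds gives
$$\Pr[v\in X]\le3520\sqrt{kD}\;x(v).$$

For a surviving vertex, a zero $\delta_i(v)$ stays zero. A nonzero one remains nonzero, with $v$ surviving, with probability at most $1/64$ per round. So the algorithm stops with probability $1$.

Both functions in Step 3 fix $0$ and $1$, so (5) still holds at the end. At that time $f$ is constant on $A_v$ for every $v\notin X$. Adjacent vertices have intersecting sets $A_v$, so $f$ is constant along any path of $H-X$. By (5), no such path joins $S_i$ to $T_i$. Thus $X$ is a multicut, and its expected capacity is at most $3520\sqrt{kD}\,F(G)$. ∎

### 3.4 The proof of Theorem 1

Suppose a core with $n$ vertices has ratio at least $k/2$. For large $k$, Theorem 2 rules out cores with fewer than $16$ vertices. Put $z=k/(4\gamma^2)$. Theorem 2 gives $z\le\ln n/\ln\ln n\le\ln n$. Therefore
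$$\ln n\ge z\ln\ln n\ge z\ln z=\Omega(k\ln k).\qquad∎$$

**Remark.** The same calculation shows that ratio $\epsilon k$ requires $k^{\Omega(\epsilon^2k)}$ vertices, for each fixed $\epsilon>0$ and all sufficiently large $k$.

## 4 Small cores with large ratio

### 4.1 Products of subdivided graphs

Let $B$ be a connected graph with at least one edge. Form $\Gamma$ by replacing each edge of $B$ with a path of $m$ edges. Let $(u,u')$ be a uniformly random oriented edge of $\Gamma$. For $Y\subseteq V(\Gamma)$, the fraction of edges of $B$ whose path meets $Y$ is at most
$$\Pr[u\in Y]+2m\Pr[u\in Y,\ u'\notin Y]. \tag{6}$$
Indeed, either such a path lies entirely in $Y$, or one of its $2m$ oriented edges leaves $Y$.

The *strong power* $\Gamma^d$ has vertex set $V(\Gamma)^d$. Two distinct vertices are adjacent if, in every coordinate, they are equal or adjacent. Choose independent uniform oriented edges $(u_j,u_j')$ for $j=1,\dots,d$. Let $\mu$ be the distribution of $(u_1,\dots,u_d)$.

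For $I\subseteq\{1,\dots,d\}$, the *box* $\square_I$ is the product whose $j$th factor is $\{u_j,u_j'\}$ for $j\in I$ and $\{u_j\}$ for $j\notin I$. Its *$j$-slice at $v$* is obtained by replacing the $j$th factor with $\{v\}$. Given $X\subseteq V(\Gamma)^d$, let $Y_j$ be the set of $v\in V(\Gamma)$ whose $j$-slice lies in $X$. The set $Y_j$ depends only on the factors other than the $j$th. Directly from the definitions,
$$\Pr[u_j\in Y_j]\le\mu(X),\qquad\Pr[u_j\in Y_j,\ u_j'\notin Y_j]=\Pr[\square_{I\setminus\{j\}}\subseteq X]-\Pr[\square_{I\cup\{j\}}\subseteq X]. \tag{7}$$

**Lemma 7** *Suppose $B$ has $K$ pairs $(S_i,T_i)$ of vertex sets, each pair at distance at least $h>0$. Suppose also that every edge set separating all these pairs contains at least a fraction $\beta$ of the edges. Take $m=d$. Then $\Gamma^d$ is the core of a network with $Kd$ commodities and ratio at least $\beta hd/3$.*

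**Proof.** Give the vertices the capacities $\mu$. Commodity $(i,j)$ goes from the vertices with $j$th coordinate in $S_i$ to those with $j$th coordinate in $T_i$. Each of its paths has at least $hd$ vertices, so $F\le1/(hd)$.

Let $X$ be a multicut. As $j$ runs from $0$ to $d$, the probability $\Pr[\square_{\{1,\dots,j\}}\subseteq X]$ starts at $\mu(X)$ and never increases. So at some step $j$ it drops by at most $\mu(X)/d$. Fix this $j$, and take $I=\{1,\dots,j-1\}$.

The $j$-slices at two adjacent vertices of $\Gamma$ are completely joined in $\Gamma^d$. Hence any path of $\Gamma-Y_j$ lifts to a path of $\Gamma^d-X$. It follows that $Y_j$ meets every $S_i$–$T_i$ path of $\Gamma$. The edges of $B$ whose paths meet $Y_j$ therefore separate all the pairs. Average (6) over the other factors and use (7). This gives
$$\beta\le\mu(X)+2d\cdot\mu(X)/d=3\mu(X).\qquad∎$$

**Remark.** Counting boxes in the same way recovers the known bound [3] for the network of [20]. Its core is the $k$th strong power of a path on $L$ vertices, with unit capacities and opposite faces as the pairs. A nonempty subset $Y$ of a path spans at most $|Y|-1$ edges. So at step $j$ the number of boxes inside $X$ drops by at least $(L-1)^{j-1}L^{k-j}$. Hence $C\ge L^k-(L-1)^k$, while $F\le L^{k-1}$. For $L=k\ge2$, the ratio is at least $(1-1/e)k$.

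### 4.2 A few set pairs in the hypercube

**Lemma 8** *Let $b$ be an integer and let $2\le t\le b/256$. The $b$-dimensional hypercube satisfies the hypothesis of Lemma 7 with $h=\sqrt{bt}$, $\beta=1/6$, and some $K\le4be^{80t}$.*

**Proof.** Let $K=\lceil3be^{80t}\rceil$. Choose $a_1,\dots,a_K\in\{-1,1\}^b$ independently and uniformly, and put
$$S_i=\{z\in\{-1,1\}^b:\langle a_i,z\rangle\le-h\},\qquad T_i=\{z\in\{-1,1\}^b:\langle a_i,z\rangle\ge h\}.$$
These two sets are at distance at least $h$.

Let $z$ and $z'$ differ in $r>b/4$ coordinates. Write $\langle a_i,z\rangle=W+W'$ and $\langle a_i,z'\rangle=W-W'$, where $W'$ is the sum over those $r$ coordinates. The sums $W$ and $W'$ are independent. Chebyshev's inequality gives $\Pr[|W|\le h]\ge1/2$. Since $\sqrt{6r}\le2h\le r/2$, (F4) gives $\Pr[W'\ge2h]\ge e^{-80t}$. So $z\in T_i$ and $z'\in S_i$ with probability at least $e^{-80t}/2$.

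The probability that this fails for all $i$ is at most $e^{-3b/2}<4^{-b}$. We can therefore fix the $a_i$ so that it succeeds, for some $i$, for every such pair $z,z'$.

Now delete any edge set that separates all the pairs $(S_i,T_i)$. Every remaining component has Hamming diameter at most $b/4$. By (F3), it has at most $2^{H_2(1/4)b}\le2^{5b/6}$ vertices. By (F3) again, at most $5/6$ of the edges remain. ∎

### 4.3 The proof of Theorem 3

Since $R(k,n)\ge1$, we may assume that $n$ is large. Put
$$\ell=\ln n,\qquad d_0=\lfloor\ell/(3\ln\ell)\rfloor,\qquad\alpha=4e^{160}.$$
Let $B$ be a hypercube of dimension $b\le\ln\ell$, and let $m\le d\le d_0$. Then
$$|V(\Gamma^d)|\le(4^bd)^d\le n. \tag{8}$$

First suppose that $k\le512\alpha d_0$, which is less than $\ell$. Apply Lemma 7 to a single edge, with $K=h=\beta=1$ and $d=\min\{k,d_0\}$. The ratio is at least $d/3=\Omega(k)$.

Otherwise, take
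$$d=d_0,\qquad b=\left\lfloor\min\left\{\ln\ell,\frac k{\alpha d}\right\}\right\rfloor,\qquad t=\min\left\{\frac b{256},\ \frac1{80}\ln\frac k{4bd}\right\}.$$
Then $b\ge512$, $t\ge2$, and $4be^{80t}d\le k$. Lemmas 7 and 8 give $R(k,n)\ge d\sqrt{bt}/18$.

If $k\le\ell$, then $b=\Omega(k/d)$, and the bound is $\Omega(\sqrt{kd})=\Omega(\sqrt{k\ell/\ln\ell})$.

If $k\ge\ell$, then $b=\Omega(\ln\ell)$ and $4bd\le4\ell/3$. Together with $t\ge2$, this gives $t=\Omega(\min\{\ln\ell,\ln(2k/\ell)\})$. The bound is then $\Omega(\ell\sqrt{t/\ln\ell})$, as required. ∎

## 5 Padded partitions of Euclidean sets

We recall the statement.

**Theorem 4** *The supremum of $\mathrm{pad}(Q)$ over sets $Q$ of at most $n$ points in a Euclidean space of any dimension is $\Theta(\ln n/\sqrt{\ln\ln n})$.*

**Proof.** *Upper bound.* Put $N=\max\{n,N_0\}$ and $r=\sqrt{32\ln N}$. Apply Lemma 6 with $\sigma=\Delta/(r+2)$, and group the points by their value of $y$. By Lemma 6(c), all parts have diameter at most $\Delta$ with probability at least $1/2$. Condition on this event. By Lemma 6(b), a ball of radius $\Delta/\rho$ is then split with probability at most $176\sqrt D(r+2)/\rho$. This is at most $1/2$ for some $\rho=O(\ln n/\sqrt{\ln\ln n})$.

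*Lower bound.* Let $n$ be large, and keep the notation of Section 4. Let $b$ be the largest multiple of $5$ that is at most $\ln\ell$. Let $d$ be the largest multiple of $10$ that is at most $d_0$, and put $m=d/10$. Realize $\Gamma$ in $\mathbb R^b$ by subdividing the edges of $\{0,1\}^b$ evenly. Let $Q=V(\Gamma)^d\subset\mathbb R^{bd}$. By (8), $|Q|\le n$. Adjacent vertices of $\Gamma^d$ are at distance at most $10/\sqrt d$.

Suppose that $\mathrm{pad}(Q)<d\sqrt b/1000$, and take $\Delta=\sqrt{bd}/100$. For a partition of $Q$, let $X$ be the set of points whose ball of radius $10/\sqrt d$ is split. By averaging, some partition into parts of diameter at most $\Delta$ has $\mu(X)\le1/2$. Fix it. A box that is not contained in $X$ lies in a single part, which we call its *color*.

Put each index in $I$ independently with probability $s$. By (7),
$$-\frac{\mathrm d}{\mathrm ds}\Pr[\square_I\subseteq X]=\sum_j\Pr[u_j\in Y_j,\ u_j'\notin Y_j].$$
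By the mean value theorem, we can fix $s$ so that this sum is at most $1/2$.

Call a cube edge *$j$-clear* if its path avoids $Y_j$. By (6) and (7), the expected fraction of edges that are not $j$-clear, averaged over $j$, is at most $1/2+m/d=3/5$. Consider the components formed by the $j$-clear edges. By (F3), those with at most $2^{b/5}$ vertices contain at most $1/5$ of all cube edges.

Let $e_j$ be the cube edge whose path contains $(u_j,u_j')$. Call $j$ *free* if $e_j$ is $j$-clear and its component has more than $2^{b/5}$ vertices. Since $e_j$ is uniform and independent of $Y_j$, the expected number of free indices is at least $d/5$.

Fix $I$, and the position and orientation of each $(u_j,u_j')$ within its path, so that this expectation remains at least $d/5$. The box is now a function of the uniformly random tuple $e=(e_1,\dots,e_d)$.

If $j$ is free, the box has a color. Moreover, replacing $e_j$ by any of the at least $2^{b/5}$ edges of its component preserves that color. This holds because a slice at a vertex outside $Y_j$ contains a point outside $X$, and the ball around that point contains the slice and all neighboring slices.

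Hence there is a color class $U$ of tuples in which the average number of free indices is at least $d/5$. For $e$ uniform on $U$, the chain rule for Shannon entropy, in bits, gives
$$\lg|U|\ge\sum_j\mathsf H\big(e_j\mid(e_i)_{i\ne j}\big)\ge\frac d5\cdot\frac b5=\frac{bd}{25}.$$

On the other hand, replace each $e_j$ by its lower endpoint. This maps $U$ into $\{0,1\}^{bd}$ and is at most $b^d$-to-one. The image has Euclidean diameter at most $\Delta+2\sqrt d\le\sqrt{bd}/50$, and so Hamming diameter at most $bd/2500$. By (F3),
$$\lg|U|\le d\lg b+bd/100.$$
For large $b$ this is a contradiction. Thus $\mathrm{pad}(Q)\ge d\sqrt b/1000=\Omega(\ln n/\sqrt{\ln\ln n})$. ∎

## 6 Further remarks

The order of $R(k,n)$ remains undetermined in one range, namely when $k/\ln n\to\infty$ and $k\le(\ln n)^{1+o(1)}$. There our bounds differ by a factor of at most $O(\sqrt{\ln\ln n})$. We also leave open the best constant $\kappa\le1$ in Theorem 1.

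The proof of Theorem 2 uses the symmetry of the core when it bounds the variation of $f_i$ on $A_v$ by $x(v)$. Theorems 1 and 2 make no claim about directed cores.
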